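# Multipath TCP: Loss Budget, Path Limits and Optimal Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Walid, Hwang and Low proved that the linked-increase family of multipath TCP (MP-TCP) algorithms has a unique equilibrium when each source uses at most eight paths of equal round-trip time (RTT). We ask where this number comes from and whether another design could escape it. In their delay-free fluid model, we show that it reflects a general budget. Suppose an algorithm obtains the throughput of TCP NewReno on its best path, drains its lossy paths as another path becomes loss-free, and has unique equilibrium rates on every network. Then its mean loss probability is at most nine times that of its least lossy path, for any number of paths and any RTTs. The constant nine is best possible, already for two paths of equal RTT. For equal RTTs, the budget yields a sharp inequality among TCP-friendliness, responsiveness (measured by aggregate window growth) and window oscillation. We also show that the standardized linked increases algorithm has unique equilibrium rates on every network exactly up to nine paths of equal RTT or, with two paths, exactly up to an RTT ratio of $3/2+\sqrt2$. Finally we design an algorithm that uses nearly the whole budget and whose rates converge in this model for any number of paths and any RTTs.

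## I. Introduction

An MP-TCP source must decide how much traffic to keep on its congested paths. Moving traffic away from them pools the resources of the network. Keeping traffic there lets the source react quickly when those paths improve.

The Coupled algorithm [2], [3] takes one extreme: with equal RTTs it uses only the least lossy paths. EWTCP [4] takes the other and runs its subflows independently. Intermediate designs are studied in [5], [6]. The one standardized by the IETF is the linked increases algorithm [7], [8], which we call Max following [1]. It keeps each window inversely proportional to the loss probability of its path. OLIA [9] was proposed because Max can send too much on congested paths, and designs derived from utility functions continue to appear [10].

Max has no utility function. Peng, Walid, Hwang and Low [1] therefore base their theory on monotonicity of the source law. They verify monotonicity for a family that contains Max and their algorithm Balia, provided each source has at most eight paths and these have equal RTTs. They also prove a qualitative tradeoff between responsiveness and friendliness, for pairs of algorithms whose Jacobians are ordered. We know of no later work that decides whether a path limit is necessary, or that bounds this tradeoff over all designs.

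Our aim is to explain the path limit. With equal RTTs, Max suffers the same number of losses per second on each of its $m$ paths. When one path is much better than the rest, the total is nearly $m$ times that of a single TCP flow. We show that every algorithm with the three properties in the abstract is confined to a factor of nine: one for the best path, and eight to be shared among all the others.

We make three contributions, all in the fluid model of [1].

1. We prove this loss budget for all monotone, friendly algorithms that pool resources in a weak limiting sense, and we find its exact value at every throughput level. Without monotonicity, some network has two equilibria. For equal RTTs the budget gives the sharp inequality
$$\text{window growth per RTT}\ \le\ 18\times(\text{unfriendliness})^2\times\text{window oscillation}.$$
2. We replace the sufficient conditions of [1] by exact ones, for Max with arbitrary RTTs and for Semicoupled and the uncapped form of Balia with equal RTTs.
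3. We give an algorithm that has no path limit and spends as much of the budget as desired, short of all of it.

Some related ideas come from elsewhere. Multiple equilibria are known when sources react to different price signals [11]; in our networks all sources react to the same signal. Harks [12] recently showed that monotonicity characterizes universal uniqueness in atomic splittable congestion games, and Theorem 3.1 is an analogue for MP-TCP. In economics monotonicity is called the law of demand, and criteria for it in terms of a utility function go back to [13]. Our main proof integrates a local inequality along a well-chosen curve, as in the derivation of Harnack inequalities [14].

The new algorithm, which we call *Budgeted*, is as follows. A source has $m\ge2$ routes with windows $w_r$ and RTTs $\tau_r$. Let $x_r:=w_r/\tau_r$, $X:=\sum_r x_r$, $\xi_r:=x_r/X$ and $\hat\tau:=\max_r\tau_r$. Fix $\epsilon\in(0,2)$.

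- On each ACK on route $r$,
$$w_r\leftarrow w_r+\frac{w_r}{(\hat\tau X)^2}\left[1+(8-4\epsilon)\left(\frac1{(m-1)\xi_r}-3\right)^{+}+\epsilon(\xi_{\max}-\xi_r)\right].\tag{1}$$
- On each loss on route $r$, $w_r\leftarrow w_r/2$.

Section II recalls the model. Section III states the budget and the tradeoff. Section IV treats existing algorithms and Budgeted. Section V gives a small network with two equilibria, and Section VI concludes.

## II. Multipath TCP model

We write $a^+:=\max\{a,0\}$, $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$th unit vector. Vector inequalities are componentwise. The subscripts min and max denote the smallest and largest component.

### A. Fluid model

We use the model of [1]. A network has finitely many links $l$ with capacities $c_l\in(0,\infty)$, and finitely many sources $s$. Each source has a finite set of routes. A route $r$ is a nonempty set of links and has a constant RTT $\tau_r$. Let $H$ be the link-route incidence matrix. Rates $\mathbf x$ and link prices $\mathbf p$ determine link loads $\mathbf y=H\mathbf x$ and route prices $\mathbf q=H^T\mathbf p$. Prices represent loss probabilities. The dynamics are
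$$\dot x_r=k_r(\mathbf x_s)\,(\phi_r(\mathbf x_s)-q_r)^+_{x_r},\qquad \dot p_l=\gamma_l\,(y_l-c_l)^+_{p_l}.\tag{2}$$
Here $(a)^+_b$ equals $a$ if $b>0$ and $a^+$ otherwise, and $\gamma_l>0$. The gains $k_r$ are positive at positive rates. The functions $\phi_r$ are positive, and finite when $\mathbf x_s>0$. A trajectory is an absolutely continuous solution of (2). An algorithm that adds $I_r$ to $w_r$ per ACK and removes $D_r$ per loss has $k_r=x_rD_r/\tau_r$ and $\phi_r=I_r/D_r$.

We usually consider one source with $m\ge2$ routes and drop the index $s$. Write $\Phi:=(\phi_r)$, $X:=\|\mathbf x\|_1$ and $\boldsymbol\xi:=\mathbf x/X$. For $\mathbf q>0$, the *response* of the source is the set
$$\mathcal X(\mathbf q):=\{\mathbf x\ge0:\ \phi_r(\mathbf x)\le q_r\text{ for all }r,\text{ with equality if }x_r>0\}.$$
A pair $(\mathbf x,\mathbf p)\ge0$ is an *equilibrium* if every source sends a response to its route prices, $\mathbf y\le\mathbf c$, and $y_l=c_l$ whenever $p_l>0$.

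### B. Existing MP-TCP algorithms

TCP NewReno has $\phi=2/(\tau^2x^2)$. Its throughput on the best of the $m$ routes is therefore
$$T(\mathbf q):=\max_r\frac1{\tau_r}\sqrt{\frac2{q_r}}.$$
EWTCP has $\phi_r=2a/(\tau_r^2x_r^2)$ for a constant $a>0$. Max has
$$\phi_r(\mathbf x)=\frac{2\max_k(x_k/\tau_k)}{\tau_rx_rX^2}.\tag{3}$$
As in [1], formula (3) omits the cap $I_r\le1/w_r$ of the standard. We return to the cap in Theorem 4.1.

For a common RTT $\tau$, the generalized algorithm of [1] has
$$\phi_r(\mathbf x)=\frac2{\tau^2X^2}\left(1-\beta+\beta\,\frac{\|\mathbf x\|_n}{x_r}\right).\tag{4}$$
Its special cases include Coupled ($\beta=0$), Semicoupled ($\beta=1$, $n=1$), Max ($\beta=1$, $n=\infty$) and *uncapped Balia* ($\beta=0.2$, $n=\infty$). All the named algorithms except Balia halve the window on a loss, so that $k_r=x_r^2/2$.

## III. Structural properties

Proofs that are not given here are in the Appendices.

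### A. Summary

We use four conditions on a source.

- **A0 (solvability):** $\mathcal X(\mathbf q)$ is nonempty for every $\mathbf q>0$.
- **A1 (monotonicity):** $(\mathbf x-\mathbf x')^T(\mathbf q-\mathbf q')\le0$ whenever $\mathbf x\in\mathcal X(\mathbf q)$ and $\mathbf x'\in\mathcal X(\mathbf q')$.
- **A2 (friendliness):** There is a constant $\kappa>0$ such that $X\le\kappa T(\mathbf q)$ whenever $\mathbf x\in\mathcal X(\mathbf q)$.
- **A3 (pooling):** If $\mathbf x^j\in\mathcal X(\mathbf q^j)$ and $\mathbf q^j\to\mathbf q^\infty$ with $q^\infty_{\min}=0$, then $x_r^j\to0$ for every $r$ with $q_r^\infty>0$.

Conditions A0 and A1 are weak forms of conditions C1 and C2 of [1]. The constant $\kappa$ measures unfriendliness. We call a source *TCP-matching* if $X=T(\mathbf q)$ for every response. This is what the first two design goals of [7], [8] ask of the total rate. Condition A3 says that lossy routes are eventually vacated as some route becomes loss-free. It prescribes no rate at which this must happen.

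The conditions assume no smoothness, no symmetry among routes and no scale invariance.

**Table I.** Algorithms with $m$ routes of equal RTT. All satisfy A0, and A2 with $\kappa=1$. Here $\bar q:=\mathbf q^T\mathbf x/X$ is the mean loss probability.

| | A1 | A3 | Limit of $\bar q/q_{\min}$ as $\boldsymbol\xi\to\mathbf e_1$ |
|---|---|---|---|
| EWTCP, $a=1/m^2$ | Yes | No | $\infty$ |
| Coupled | Yes | Yes | $1$ |
| Max | Iff $m\le9$ | Yes | $m$ |
| Uncapped Balia | Iff $m\le9$ | Yes | $1+(m-1)/5$ |
| Budgeted | Yes | Yes | $9-4\epsilon$ |

Call $\Phi$ *regular* if it is locally Lipschitz on $\{\mathbf x>0\}$, if $\phi_r=\infty$ when $x_r=0$, and if there are constants $\mu_1,\mu_2>0$ with
$$\mu_1\le x_rX\phi_r(\mathbf x)\le\mu_2\qquad\text{for all }\mathbf x>0\text{ and all }r.$$
NewReno, Max (with or without its cap) and (4) with $0<\beta\le1$ are regular. A regular $\Phi$ is *strictly monotone* if $(\mathbf x-\mathbf x')^T(\Phi(\mathbf x)-\Phi(\mathbf x'))<0$ for all distinct $\mathbf x,\mathbf x'>0$. This implies A1.

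**Lemma 3.1.** *Every regular $\Phi$ satisfies A0 and A3.*

### B. Existence, uniqueness and stability of equilibrium

A designer who does not know the network cannot give up A1 without losing uniqueness.

**Theorem 3.1 (uniqueness).**

1. *If a source violates A1, then some network shared by copies of that source and NewReno flows has two equilibria with different rates. If $\Phi$ is regular, no NewReno flows are needed.*
2. *If every source in a network is regular and strictly monotone, then an equilibrium exists and its rate vector $\mathbf x^*$ is unique. If moreover $k_r=x_r^2/2$ for all $r$, then $\mathbf x(t)\to\mathbf x^*$ along every trajectory with $\mathbf x(0)>0$ and $\mathbf p(0)\ge0$.*

Part 2 adapts Theorems 3.2 and 3.3 of [1] to source laws that need not be differentiable.

### C. Loss budget

For $\theta\in[0,1]$, let $\omega\in[1,\sqrt3]$ be the unique solution of $3\omega-\omega^3=2\theta$, and define
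$$B(\theta):=\frac92\left(\omega+\frac1\omega\right).$$
The function $B$ decreases from $B(0)=6\sqrt3$ to $B(1)=9$, and
$$\theta B(\theta)=9-\tfrac94(\omega^2-1)^2\le9.\tag{5}$$
Our main result bounds $\mathbf q^T\mathbf x$, the number of losses that the source suffers per unit time.

**Theorem 3.2 (loss budget).** *Suppose A0–A3 hold, with any number of routes and any RTTs. Let $\mathbf x\in\mathcal X(\mathbf q)$ and $\theta:=X/(\kappa T(\mathbf q))$. Then*
$$\mathbf q^T\mathbf x\ \le\ B(\theta)\,\kappa\,q_{\min}T(\mathbf q).\tag{6}$$
*In particular, if the source is TCP-matching, then $\bar q\le9q_{\min}$, that is,*
$$\sum_r(q_r-q_{\min})\,x_r\ \le\ 8\,q_{\min}X.\tag{7}$$

Thus the purely qualitative condition A3 forces a uniform quantitative bound at every price vector. By Theorem 3.1, A1 can be replaced by the requirement that equilibrium rates be unique on every network. Table I shows that neither A1 nor A3 can be dropped.

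The origin of the constant is easiest to see for a smooth TCP-matching response. Write $\mathbf q=p\mathbf 1+\mathbf d$ with $p=q_{\min}$, and move along the curve $\mathbf q(t)=t^4p\mathbf 1+t\mathbf d$. By A1,
$$\frac d{dt}\left(\dot{\mathbf q}^T\mathbf x\right)\le\ddot{\mathbf q}^T\mathbf x=12t^2p\,X(t)\le12pX(1).$$
At $t=1$ we have $\dot{\mathbf q}^T\mathbf x=4pX+\mathbf d^T\mathbf x$. If the boundary term at $t=0$ vanishes, then $\mathbf d^T\mathbf x\le(12-4)pX$. Appendix B uses A3 to control that term and removes the smoothness assumption.

**Theorem 3.3 (sharpness).** *Fix any $m\ge2$, any RTTs, $\kappa>0$ and $\theta\in(0,1]$. There is a regular $\Phi$ satisfying A0–A3, and a sequence of its responses with $X=\theta\kappa T(\mathbf q)$, along which the ratio of the two sides of (6) tends to one.*

The budget is therefore the same for two routes as for a thousand. Giving up throughput enlarges it by at most a factor $2/\sqrt3$.

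### D. Responsiveness and window oscillation

Suppose all routes have RTT $\tau$, and let $W:=\tau X$ be the aggregate window. We measure responsiveness by the number of packets that ACKs add to $W$ per RTT:
$$\rho(\mathbf x):=\sum_rw_rI_r=\tau^2\sum_rk_r(\mathbf x)\phi_r(\mathbf x).$$
This is the speed at which the source takes up capacity when losses stop. It differs from the eigenvalue bound in [1, Thm. 3.5]. That bound is the maximum of a nonpositive quotient which vanishes on vectors with zero rate component, so it equals zero and cannot serve as a quantitative measure.

For window oscillation we use the first-order index of [1, Sec. III-F], the expected relative drop in throughput at a loss in steady state:
$$D(\mathbf x):=\frac{\sum_rk_r(\mathbf x)\phi_r(\mathbf x)}{X\sum_rx_r\phi_r(\mathbf x)}.$$
NewReno has $\rho=1$ and $D=1/2$.

**Theorem 3.4 (tradeoff).** *Suppose A0–A3 hold and all routes have RTT $\tau$.*

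1. *For any gains $k_r$ and all $\mathbf x>0$,*
$$\rho(\mathbf x)\le18\,\kappa^2D(\mathbf x).\tag{8}$$
*The constant 18 is best possible for every $m\ge2$.*
2. *Suppose a loss at most halves the window, so that $k_r\le x_r^2/2$. Consider a time interval with arbitrary nonnegative prices during which $\mathbf x>0$ and $W\ge W_0$. If $j$ windows each grow by a factor $G>1$ over the interval, then it lasts at least $jW_0\ln G/(9\kappa^2)$ RTTs.*

For example, under these conditions a source with $\kappa=1$ that oscillates no more than NewReno adds at most nine packets per RTT, however many routes it has.

## IV. Implications and a new algorithm

### A. Implications for existing algorithms

Many designs split traffic by a rule that does not depend on the number of routes. With equal RTTs, such a response often has the form
$$x_r=T(\mathbf q)\,\frac{g(q_r/q_{\min})}{\sum_kg(q_k/q_{\min})},\qquad g\ge0,\quad g(1)=1.\tag{9}$$

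**Corollary 4.1 (path limit).** *Suppose the RTTs are equal, the response is (9), and $\sqrt t\,g(t)\to0$ as $t\to\infty$. If equilibrium rates are unique on every network shared by copies of the source and NewReno flows, then*
$$(m-1)(t-9)\,g(t)\le8\qquad\text{for all }t>9.$$

*Proof.* The source is TCP-matching and satisfies A0. It satisfies A1 by Theorem 3.1. With $t_r:=q_r/q_{\min}$ we have $x_r\le\tau^{-1}\sqrt{2/q_r}\,\sqrt{t_r}\,g(t_r)$, which gives A3. Apply (7) at $\mathbf q=(p,tp,\dots,tp)$. ∎

So every such rule has a finite path limit, unless it sends nothing on routes more than nine times as lossy as the best. Consider the power laws $g(t)=t^{-\gamma}$, which interpolate between uncoupled and coupled control [5], [9]. Those with $1/2<\gamma<1$ lose uniqueness already with two routes. For Max we have $\gamma=1$, and the corollary gives $m-1\le8$.

The next theorem shows that this limit is exact. For a set $J$ of routes let $\tau_J:=\sum_{r\in J}\tau_r$, and define
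$$\Gamma:=\left(\sum_{r=1}^m\frac1{\tau_r}\right)\ \max_{J}\ \max_{i\in J}\left(\tau_i-\frac{4\tau_i^2}{\tau_J}+\frac{4\sum_{r\in J}\tau_r^3}{\tau_J^2}\right),$$
where $J$ ranges over the nonempty sets of routes.

**Theorem 4.1 (exact thresholds).** *Each algorithm below is strictly monotone if the stated condition holds, and violates A1 otherwise.*

1. *Max, as given by (3), with arbitrary RTTs: $\Gamma\le9$. For equal RTTs this means $m\le9$. For two routes it means $\tau_{\max}/\tau_{\min}\le3/2+\sqrt2$. These two special cases also hold with the cap $I_r\le1/w_r$.*
2. *Algorithm (4) with equal RTTs, $n=\infty$ and $0<\beta\le1$: $m\le9$.*
3. *Algorithm (4) with equal RTTs, $n=1$ and $0<\beta\le1$: $\beta(m-1)\le8$.*

By Theorem 3.1, these are exactly the conditions for unique equilibrium rates on every network. The critical RTT ratio is about 2.91, well below the ratio of 10 used in [1] to emulate WiFi and 3G access. Part 2 shows that staying within the budget is not sufficient: uncapped Balia fails at ten routes, where $\bar q/q_{\min}$ is still below 2.8.

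*Remark.* The window rule for Balia in equations (1)–(2) of [1] uses a capped decrement and is not a member of the family (4). With $\alpha_r:=x_{\max}/x_r$, it has
$$\phi_r=\frac2{\tau_r^2X^2}\cdot\frac{(1+\alpha_r)(4+\alpha_r)}{10\min\{\alpha_r,1.5\}}.$$
The last factor equals one both at $\alpha_r=1$ and at $\alpha_r=\alpha^*:=(\sqrt{69}-5)/2$. Two routes of equal RTT through a single link therefore have three equilibrium splits: $1:1$, $\alpha^*:1$ and $1:\alpha^*$.

### B. A budgeted algorithm

To avoid a path limit, we divide the budget among the routes. Rule (1) has $k_r=x_r^2/2$ and
$$\phi_r(\mathbf x)=\frac2{\hat\tau^2X^2}\left[1+(8-4\epsilon)\left(\frac1{(m-1)\xi_r}-3\right)^++\epsilon(\xi_{\max}-\xi_r)\right].\tag{10}$$
The first term is Coupled. The second gives each lightly used route an equal part of the budget. The third makes the law strictly monotone.

**Theorem 4.2.** *Fix any $m\ge2$, any RTTs and $\epsilon\in(0,2)$.*

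1. *The law (10) is regular and strictly monotone. Hence every network of Budgeted and NewReno sources has unique equilibrium rates, and the rates converge to them from any initial state with $\mathbf x>0$ and $\mathbf p\ge0$.*
2. *Every response has $X=\sqrt{2/q_{\min}}/\hat\tau$, so the source is TCP-matching when its RTTs are equal. For any RTTs and every nonempty set $J$ of routes,*
$$\sum_{r\in J}x_r\le\max_{r\in J}\frac1{\tau_r}\sqrt{\frac2{q_r}}.\tag{11}$$
3. *As $\boldsymbol\xi\to\mathbf e_1$, $\bar q/q_{\min}\to9-4\epsilon$.*

Inequality (11) is the "do no harm" requirement of [7] on every subset of routes. Letting $\epsilon\to0$ with equal RTTs shows that the constants in (7) and (8) remain optimal when we also require (11) and global convergence.

Budgeted also recovers at nearly the optimal speed. Suppose the RTTs are equal, and $m-1$ routes are loss-free with shares at most $\eta/(3(m-1))$, where $\eta<1$. By (10), the sum of $\frac d{dt}\ln w_r$ over these routes is at least $(8-4\epsilon)(1-\eta)/(\tau W)$. Appendix D bounds the same sum by $9/(\tau W)$ for every algorithm covered by Theorem 3.4(2) with $\kappa=1$.

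With unequal RTTs, Budgeted is conservative. Its throughput can fall below $T(\mathbf q)$, though never below $(\tau_{\min}/\hat\tau)T(\mathbf q)$.

## V. Example

We exhibit two equilibria for four two-route Max sources on eight links. Each source has $\tau_1=25$ ms and $\tau_2=100$ ms, so the cap is never active (see Appendix E). With rates in packets per second, let
$$\mathbf x=(100,400),\qquad\mathbf x'=\tfrac{4000}{1179}\,(50,81)\approx(169.6,\,274.8).$$
Substitution in (3) gives
$$\Phi(\mathbf x)=10^{-4}(128,8),\qquad\Phi(\mathbf x')=10^{-4}(162,25)=\Phi(\mathbf x)+17\cdot10^{-4}\,(2,1).$$
Call the sources $s_1,s_2,s_1',s_2'$. The links are as follows.

- For $i,r\in\{1,2\}$, a link of capacity $x_r+x_r'$ carries route $r$ of $s_i$ and of $s_i'$.
- For $i\in\{1,2\}$, a link $\ell_i$ of capacity $2x_1'+x_2'\approx614.1$ carries route 1 of both $s_1$ and $s_2$, and route 2 of $s_i$.
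- Links $\ell_1',\ell_2'$ are defined in the same way for the primed sources.

Let the unprimed sources send $\mathbf x$ and the primed sources send $\mathbf x'$. The first four links are full, and we give them the prices $\phi_r(\mathbf x)$. The links $\ell_i$ carry 600 and have price zero. The links $\ell_i'$ are full and have price $17\cdot10^{-4}$.

This is an equilibrium, with throughputs 500 for the unprimed sources and about 444.4 for the primed ones. Exchanging primed and unprimed gives a second equilibrium.

## VI. Conclusion

The eight-path condition of [1] is one short of the true threshold for Max with equal RTTs. That threshold is an instance of a loss budget that binds every monotone, friendly, pooling algorithm. For equal RTTs the budget gives a sharp tradeoff among friendliness, window growth and oscillation, and a simple window rule comes arbitrarily close to it. These results concern the fluid model with constant RTTs and no feedback delay. We have not evaluated Budgeted at the packet level.

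## Appendix A. Proofs of Lemma 3.1 and Theorem 3.1 (uniqueness)

### A. Proof of Lemma 3.1

Fix $\mathbf q>0$. For $\mathbf u$ in the box $\prod_r[\mu_1/q_r,\mu_2/q_r]$, let $\mathbf x:=\mathbf u/\sqrt{\|\mathbf u\|_1}$, so that $x_rX=u_r$. The continuous map $\mathbf u\mapsto(u_r\phi_r(\mathbf x)/q_r)_r$ sends the box into itself. At a Brouwer fixed point we have $\Phi(\mathbf x)=\mathbf q$. This proves A0.

Every response is positive and satisfies $\mu_1\le x_rXq_r\le\mu_2$. Hence $X^2\ge\mu_1/q_{\min}$ and $x_r\le\mu_2\sqrt{q_{\min}/\mu_1}/q_r$. This proves A3. ∎

### B. Proof of part 1

Let $\mathbf x\in\mathcal X(\mathbf q)$ and $\mathbf x'\in\mathcal X(\mathbf q')$ violate A1. Put $\mathbf u:=\mathbf x'-\mathbf x$ and $\mathbf v:=\mathbf q'-\mathbf q$, so that $\mathbf u^T\mathbf v>0$.

In the coordinates where $v_r\ne0$, enclose $\mathbf v$ in a small box with rational vertices. Writing $\mathbf v$ as a convex combination of the vertices and clearing denominators gives a finite sum
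$$\mathbf v=\sum_k\pi_k\mathbf n^k.$$
Here $\pi_k>0$, each $\mathbf n^k$ is an integer vector with the same signs as $\mathbf v$, and $\mathbf u^T\mathbf n^k>0$.

Let $N:=\max_{k,r}|n_r^k|$. Take copies $s_i,s_i'$ of the source, indexed by $i$ modulo $N$. In state I every $s_i$ sends $\mathbf x$ and every $s_i'$ sends $\mathbf x'$. In state II the roles are exchanged. There are three kinds of links.

- For each $i$ and $r$, a base link carries route $r$ of $s_i$ and of $s_i'$. Its capacity is $x_r+x_r'$ and its price is $\min\{q_r,q_r'\}$ in both states. If $x_r+x_r'=0$, we add a NewReno flow that uses only this link, and let the capacity be its rate at that price. This case does not occur for regular $\Phi$.
- For each $k$ and each $j$ modulo $N$, a link $\ell_{kj}$ carries the following routes. If $v_r>0$, it carries route $r$ of $s_{j+1},\dots,s_{j+n_r^k}$. If $v_r<0$, it carries route $r$ of $s'_{j+1},\dots,s'_{j+|n_r^k|}$. Its load in state II exceeds its load in state I by $\mathbf u^T\mathbf n^k>0$. We let its capacity be the load in state II. Its price is $0$ in state I and $\pi_k$ in state II.
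- Links $\ell'_{kj}$ are defined in the same way, with primed and unprimed sources exchanged and the two states exchanged.

In both states no link is overloaded, and every link with a positive price is full.

Consider route $r$ of $s_i$. If $v_r>0$, it crosses its base link and, for each $k$, exactly $n_r^k$ of the links $\ell_{kj}$. Its price is $q_r$ in state I and $q_r+v_r=q_r'$ in state II. If $v_r<0$, it crosses instead $|n_r^k|$ of the links $\ell'_{kj}$. Its price is $q_r'+|v_r|=q_r$ in state I and $q_r'$ in state II. If $v_r=0$, it crosses only its base link.

So $s_i$ sees $\mathbf q$ in state I and $\mathbf q'$ in state II. The reverse holds for $s_i'$. Both states are equilibria, and their rates differ because $\mathbf u\ne0$. ∎

### C. Proof of part 2

In this proof $\mathbf x$ and $\Phi$ collect all sources.

*Existence.* Fix $\mathbf x^0>0$ with $H\mathbf x^0\le\mathbf c$. For $0<\delta<x^0_{\min}$, let $K_\delta:=\{\mathbf x\ge\delta\mathbf 1:H\mathbf x\le\mathbf c\}$. Since $\Phi$ is continuous on this compact convex set, there is $\mathbf x^\delta\in K_\delta$ that maximizes the linear function $\mathbf x\mapsto\Phi(\mathbf x^\delta)^T\mathbf x$ over $K_\delta$ [15]. By this property and monotonicity,
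$$\tfrac12\Phi(\mathbf x^\delta)^T\mathbf x^0\le\Phi(\mathbf x^\delta)^T(\mathbf x^\delta-\tfrac12\mathbf x^0)\le\Phi(\tfrac12\mathbf x^0)^T(\mathbf x^\delta-\tfrac12\mathbf x^0).$$
So $\Phi(\mathbf x^\delta)$ is bounded uniformly in $\delta$. By regularity, the components of $\mathbf x^\delta$ are bounded away from zero. For small $\delta$ the constraints $\mathbf x\ge\delta\mathbf 1$ are therefore inactive. Linear programming duality then gives $\mathbf p\ge0$ with $H^T\mathbf p=\Phi(\mathbf x^\delta)$ and $\mathbf p^T(\mathbf c-H\mathbf x^\delta)=0$. This is an equilibrium.

The remaining two arguments are those of [1].

*Uniqueness.* Any two equilibria satisfy
$$(\mathbf x-\mathbf x')^T(\Phi(\mathbf x)-\Phi(\mathbf x'))=\mathbf p^T(\mathbf c-\mathbf y')+\mathbf p'^T(\mathbf c-\mathbf y)\ge0.$$
Strict monotonicity gives $\mathbf x=\mathbf x'$.

*Convergence.* Fix an equilibrium $(\mathbf x^*,\mathbf p^*)$ and let
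$$V:=2\sum_r\left(\ln\frac{x_r}{x_r^*}+\frac{x_r^*}{x_r}-1\right)+\sum_l\frac{(p_l-p_l^*)^2}{2\gamma_l}.$$
For each link, $(p_l-p_l^*)(y_l-c_l)^+_{p_l}\le(p_l-p_l^*)(y_l-c_l)\le(p_l-p_l^*)(y_l-y_l^*)$. The terms containing $H$ then cancel, and
$$\dot V\le(\mathbf x-\mathbf x^*)^T(\Phi(\mathbf x)-\Phi(\mathbf x^*))=:-E(\mathbf x)\le0.$$
The sublevel sets of $V$ are compact subsets of $\{\mathbf x>0,\ \mathbf p\ge0\}$. Hence $\mathbf x(t)$ is Lipschitz, and $E(\mathbf x(t))$ is uniformly continuous and integrable on $[0,\infty)$. It therefore tends to zero. Since $E$ vanishes only at $\mathbf x^*$, we get $\mathbf x(t)\to\mathbf x^*$. ∎

## Appendix B. Proof of Theorem 3.2 (loss budget)

Write $p:=q_{\min}$, $\mathbf d:=\mathbf q-p\mathbf 1\ge0$ and $T:=T(\mathbf q)$. Let $\omega$ correspond to $\theta$, and put
$$a:=\omega^{-2},\qquad\lambda:=1+3a,\qquad t^\circ:=4a/\lambda\le1.$$
Define
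$$\pi(t):=\begin{cases}a\,(t/t^\circ)^4,&0\le t\le t^\circ,\\ a+\lambda(t-t^\circ),&t^\circ\le t\le1.\end{cases}$$
This function is convex and continuously differentiable, with $\pi(0)=0$, $\pi(1)=1$ and $\pi'(1)=\lambda$. Moreover
$$\int_0^1\frac{\pi''}{\sqrt\pi}\,dt=\frac{12\sqrt a}{t^\circ}=3\lambda\omega,\qquad\lim_{t\to0}\frac{\pi'(t)}{\sqrt{\pi(t)}}=0.\tag{12}$$

Fix $\delta\in(0,1)$. For $0<t\le1$ let
$$\mathbf q(t):=p\,\pi(t)\mathbf 1+(\delta+(1-\delta)t)\,\mathbf d.$$
By A0 we can choose $\mathbf x(t)\in\mathcal X(\mathbf q(t))$, with $\mathbf x(1)=\mathbf x$. No continuity of this choice is needed. Convexity gives $\pi(t)\le t$, so $\mathbf q(t)\ge\pi(t)\mathbf q$. By A2,
$$X(t)\le\kappa T/\sqrt{\pi(t)}.\tag{13}$$

Fix $t_0\in(0,1)$ and take equally spaced points $t_0<t_1<\dots<t_N=1$. Let $\lambda_j$ be the secant slope of $\pi$ on $[t_{j-1},t_j]$, and let
$$\mathbf v_j:=\frac{\mathbf q(t_j)-\mathbf q(t_{j-1})}{t_j-t_{j-1}}=p\lambda_j\mathbf 1+(1-\delta)\mathbf d.$$
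Condition A1 gives $\mathbf v_j^T(\mathbf x(t_j)-\mathbf x(t_{j-1}))\le0$. Summing by parts,
$$\mathbf v_N^T\mathbf x\le\mathbf v_1^T\mathbf x(t_0)+p\sum_{j=1}^{N-1}(\lambda_{j+1}-\lambda_j)X(t_j).$$
The differences $\lambda_{j+1}-\lambda_j$ are nonnegative, so we may apply (13) in the sum. Now let $N\to\infty$ with $t_0$ fixed. Since $\pi'$ is Lipschitz and $\pi''$ has at most one discontinuity, the resulting sum converges to an integral over $[t_0,1]$. Using (12),
$$\lambda pX+(1-\delta)\mathbf d^T\mathbf x\le p\,\pi'(t_0)X(t_0)+(1-\delta)\mathbf d^T\mathbf x(t_0)+3\lambda\omega\,\kappa pT.$$

Let $t_0\to0$. The first term on the right vanishes by (12) and (13). The prices $\mathbf q(t_0)$ tend to $\delta\mathbf d$, which has a zero component. By A3, $x_r(t_0)\to0$ whenever $d_r>0$, so the second term vanishes too. Finally let $\delta\to0$. We obtain
$$\lambda pX+\mathbf d^T\mathbf x\le3\lambda\omega\,\kappa pT.$$
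Since $\mathbf q^T\mathbf x=pX+\mathbf d^T\mathbf x$ and $X=\theta\kappa T$,
$$\frac{\mathbf q^T\mathbf x}{\kappa pT}\le3\lambda\omega-3a\theta=3\omega+\frac9\omega-\frac{3(3\omega-\omega^3)}{2\omega^2}=B(\theta).$$
This is (6). Taking $\kappa=\theta=1$ gives (7). ∎

## Appendix C. Proof of Theorem 3.3 (sharpness)

We first fix notation for this appendix and for Appendices E and F. Along a segment in $\{\mathbf x>0\}$ with velocity $\mathbf h\ne0$, let
$$Q:=-\mathbf h^T\frac d{dt}\Phi(\mathbf x(t)),\qquad z_r:=\frac{h_r}{x_r},\qquad\bar z:=\boldsymbol\xi^T\mathbf z=\frac{\dot X}X.$$
A locally Lipschitz $\Phi$ is absolutely continuous along the segment. So a regular $\Phi$ satisfies A1 if $Q\ge0$ almost everywhere on every segment, and it is strictly monotone if $Q>0$ almost everywhere. If $Q<0$ for some direction at a point where $\Phi$ is smooth, then A1 fails. The derivative of a maximum of finitely many Lipschitz functions agrees almost everywhere with that of any function attaining the maximum.

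*Construction.* Choose units so that $\kappa\sqrt2/\hat\tau=1$. Let $\omega$ correspond to $\theta$, and define
$$P(X):=\begin{cases}\theta^2/X^2,&0<X\le\theta,\\(3\omega-2X)/\omega^3,&\theta\le X\le\omega,\\1/X^2,&X\ge\omega.\end{cases}$$
Then $P$ is decreasing and locally Lipschitz, and $P(\theta)=1$. The middle piece is tangent to $1/X^2$ at $\omega$, so $P(X)\le1/X^2$ everywhere. Let
$$\sigma(X):=\int_X^\infty\sqrt{-P'(u)}\,du,\qquad b(X):=\frac{\sigma(X)^2}{m-1}.$$
The functions $X^2P(X)$ and $Xb(X)$ are positive and continuous, and have finite positive limits at $0$ and $\infty$. Each is therefore bounded above and away from zero. Choose a constant $M$ with $MXb(X)\ge m$ for all $X$, and set
$$\phi_r(\mathbf x):=P(X)+\left(\frac{b(X)}{x_r}-Mb(X)^2\right)^+.$$
Call route $r$ *active* if $Mbx_r<1$. An active route has $x_r<X/m$. So at most $m-1$ routes are active, and $\min_r\phi_r=P(X)$.

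*Conditions A0, A2 and A3.* We have $x_rX\phi_r\le X^2P+Xb$. For the lower bound, $x_rX\phi_r\ge Xb/2$ if $Mbx_r\le1/2$, and $x_rX\phi_r\ge X^2P/(2MXb)$ otherwise. So $\Phi$ is regular, and Lemma 3.1 gives A0 and A3. Every response has $q_{\min}=P(X)\le1/X^2$. Hence $X\le q_{\min}^{-1/2}\le\kappa T(\mathbf q)$, which is A2.

*Condition A1.* The term $P(X)$ contributes $-P'\dot X^2$ to $Q$. An active route contributes in addition
$$bz_r^2-b'\dot X(1-2Mbx_r)z_r\ \ge\ -\frac{(b'\dot X)^2}{4b}=\frac{P'\dot X^2}{m-1},$$
because $|1-2Mbx_r|\le1$. If $\dot X=0$, the terms with $P'$ and $b'$ are absent. Summing gives $Q\ge0$.

*Attainment.* Let route 1 have the largest RTT. Keep $X=\theta$ and let $x_r\to0$ for all $r\ge2$. Eventually $q_1=q_{\min}=1$, while the other prices tend to infinity. So eventually $\kappa T(\mathbf q)=1$, and $\mathbf q^T\mathbf x\to\theta+\sigma(\theta)^2$. Finally,
$$\sigma(\theta)=\frac{2\sqrt2}{\sqrt\omega}+\frac{\sqrt2\,(\omega-\theta)}{\omega^{3/2}}=\frac{3+\omega^2}{\sqrt{2\omega}},\qquad\theta+\sigma(\theta)^2=\frac{9(1+\omega^2)}{2\omega}=B(\theta).\qquad∎$$

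## Appendix D. Proof of Theorem 3.4 (tradeoff)

Every $\mathbf x>0$ is a response to $\mathbf q=\Phi(\mathbf x)$. With equal RTTs, $q_{\min}T(\mathbf q)^2=2/\tau^2$. By (6) and (5),
$$\frac{\rho(\mathbf x)}{D(\mathbf x)}=\tau^2X\,\mathbf x^T\Phi(\mathbf x)\le2\kappa^2\theta B(\theta)\le18\kappa^2.$$
Theorem 3.3 with $\theta=1$ shows that this bound is approached. This proves part 1.

For part 2, (2) gives $\frac d{dt}\ln w_r\le x_r\phi_r/2$. For any set $J$ of routes, the display above then yields
$$\frac d{dt}\sum_{r\in J}\ln w_r\le\frac12\,\mathbf x^T\Phi(\mathbf x)\le\frac{9\kappa^2}{\tau W}.$$
Integrating over the interval proves the claim. ∎

## Appendix E. Proof of Theorem 4.1 (exact thresholds)

### A. Proof of part 1

Let $i$ attain the maximum in (3). Put $\mathbf a:=2\boldsymbol\xi-\mathbf e_i$, the vector that also appears in the proof of [1, Thm. 4.1]. Then $\mathbf 1^T\mathbf a=1$ and $\frac d{dt}\ln\phi_r=-z_r-\mathbf a^T\mathbf z$. Also $x_r\phi_r=C/\tau_r$, where $C>0$ does not depend on $r$.

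Substitute $\mathbf v:=\mathbf z+\frac12(\mathbf a^T\mathbf z)\mathbf 1$. This is invertible because $\mathbf a^T\mathbf v=\frac32\mathbf a^T\mathbf z$. With $S:=\sum_r1/\tau_r$,
$$\frac QC=\sum_r\frac{z_r(z_r+\mathbf a^T\mathbf z)}{\tau_r}=\sum_r\frac{v_r^2}{\tau_r}-\frac S9(\mathbf a^T\mathbf v)^2.\tag{14}$$
Let $F_i(\boldsymbol\xi):=\sum_r\tau_ra_r^2$. By the Cauchy–Schwarz inequality, (14) is positive definite if $SF_i<9$ and positive semidefinite if $SF_i=9$. If $SF_i>9$, it is negative at $v_r=\tau_ra_r$.

The shares for which $i$ attains the maximum form the polytope
$$\Pi_i:=\{\boldsymbol\xi\ge0:\ \mathbf 1^T\boldsymbol\xi=1,\ \xi_r/\tau_r\le\xi_i/\tau_i\text{ for all }r\}.$$
In the coordinates $\xi_r/\tau_r$ this is a section of a cone over a cube. Its vertices are indexed by the sets $J\ni i$, with $\xi_r=\tau_r/\tau_J$ on $J$ and $\xi_r=0$ elsewhere. The function $F_i$ is strictly convex, so it attains its maximum on $\Pi_i$ only at vertices. Evaluating it there gives $\Gamma=S\max_i\max_{\Pi_i}F_i$.

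If $\Gamma>9$, then $SF_i>9$ at some point in the relative interior of some $\Pi_i$. The law $\Phi$ is smooth there, so A1 fails.

If $\Gamma\le9$, then $Q>0$ unless $\boldsymbol\xi$ is a vertex. The only positive vertex is proportional to $\boldsymbol\tau$. A segment either meets the ray through $\boldsymbol\tau$ at most once or lies in it. In the second case $\mathbf z$ is a nonzero multiple of $\mathbf 1$, and $Q=2CSz_1^2>0$. So $\Phi$ is strictly monotone.

*Special cases.* With equal RTTs, every vertex has $F_i=\tau$, so $\Gamma=m$. For two routes, scale the RTTs to $(1,t)$ with $t\ge1$. The four vertex values of $SF_i$ are
$$1+\frac1t,\qquad1+t,\qquad t-3+\frac4t,\qquad4t-3+\frac1t.$$
The last is the largest, and it belongs to $J=\{1,2\}$, $i=1$. It is at most 9 exactly when $t\le3/2+\sqrt2$.

*The cap.* The cap leaves (3) unchanged when $x_rx_k\tau_r/\tau_k\le X^2$ for all $r$ and $k$. This always holds if all RTT ratios are at most 4, because $4x_rx_k\le X^2$ for $r\ne k$. For two routes with a larger ratio, it holds near the ray through $\boldsymbol\tau$, which is where we found the violation. So the cap changes neither threshold. ∎

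### B. Proof of part 2

The law (4) is homogeneous, so we may evaluate $Q$ at $X=1$ and drop the factor $2/\tau^2$. It equals $1-\beta$ times Coupled plus $\beta$ times Max. Coupled contributes $2\bar z^2\ge0$, so part 1 gives strict monotonicity for $m\le9$.

When route 1 has the largest rate,
$$Q=2(1-\beta)\bar z^2+\beta\xi_1\sum_rz_r(z_r+2\bar z-z_1).$$
Take $\boldsymbol\xi=(\frac12,\frac12,0,\dots,0)$ and $\mathbf z=(\frac\beta2-1,\ 1,\ -\frac12,\dots,-\frac12)$. Then $\bar z=\beta/4$ and $2\bar z-z_1=1$, and the expression equals $\beta(10-m-\beta)/8$. This is negative for $m\ge10$. It remains negative at nearby positive $\boldsymbol\xi$ with $\xi_1$ strictly largest, where $\Phi$ is smooth. So A1 fails. ∎

### C. Proof of part 3

Use the same normalization and let $\mathbf v:=\mathbf z+\frac12\bar z\mathbf 1$. Then
$$Q=2(1-\beta)\bar z^2+\beta\sum_rz_r(z_r+\bar z)=\beta\|\mathbf v\|_2^2-\frac{\beta(m+8)-8}9\,(\boldsymbol\xi^T\mathbf v)^2.$$
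Positive shares satisfy $\|\boldsymbol\xi\|_2<1$, and the norm can be arbitrarily close to 1. So the form is always positive definite if $\beta(m+8)-8\le9\beta$, and it takes a negative value somewhere otherwise. This condition is $\beta(m-1)\le8$. ∎

## Appendix F. Proof of Theorem 4.2

Let $\Lambda_r$ denote the square bracket in (10).

### A. Proof of part 1

We have $x_rX\phi_r=2\xi_r\Lambda_r/\hat\tau^2$ and $\xi_r\Lambda_r\le11$. If $(m-1)\xi_r\ge1/6$, then $\xi_r\Lambda_r\ge1/(6(m-1))$. Otherwise $\xi_r\Lambda_r\ge(4-2\epsilon)/(m-1)$. So $\Phi$ is regular.

By homogeneity we evaluate $Q$ at $X=1$ and drop the factor $2/\hat\tau^2$. Then $\bar z=\mathbf 1^T\mathbf h$. We treat the three terms of (10) in turn.

The first term, $X^{-2}$, contributes $2\bar z^2$.

With $M:=3(m-1)\ge m$, the second term is
$$\frac{8-4\epsilon}{m-1}\left(\frac1{Xx_r}-\frac M{X^2}\right)^+.$$
It is positive only if $M\xi_r<1$, and hence on at most $m-1$ routes. On each of them, the expression in parentheses contributes
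$$z_r^2+(1-2M\xi_r)z_r\bar z\ge-\bar z^2/4.$$
The second term therefore contributes at least $-(2-\epsilon)\bar z^2$ in total.

The third term is $\epsilon(x_i-x_r)/X^3$, where route $i$ has the largest rate. With $\mathbf g:=(\mathbf e_i+3\boldsymbol\xi)/2$, it contributes $\epsilon$ times
$$\|\mathbf h\|_2^2-2\bar z\,\mathbf g^T\mathbf h+3\xi_i\bar z^2=\|\mathbf h-\bar z\mathbf g\|_2^2+(3\xi_i-\|\mathbf g\|_2^2)\,\bar z^2.$$
Since $\|\boldsymbol\xi\|_2^2\le\xi_i$, we have $\|\mathbf g\|_2^2\le(1+15\xi_i)/4$. Hence $3\xi_i-\|\mathbf g\|_2^2\ge-1$.

Adding the three contributions gives
$$Q\ge\epsilon\,\|\mathbf h-\bar z\mathbf g\|_2^2.$$
If $\mathbf h=\bar z\mathbf g$, then summing the components gives $\bar z=2\bar z$, and so $\mathbf h=0$. Thus $Q>0$ for every $\mathbf h\ne0$, and $\Phi$ is strictly monotone. The remaining claims follow from Theorem 3.1. ∎

### B. Proof of parts 2 and 3

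We have $\Lambda_r\ge1$, with equality on a route of largest rate. Hence $q_{\min}=2/(\hat\tau X)^2$. This gives the formula for $X$, and it gives (11) whenever $J$ contains a route of largest rate.

For any other $J$, let $u:=\sum_{k\in J}\xi_k$, and let $r$ have the largest rate within $J$. Then $(m-1)\xi_r\ge u$ and $\xi_{\max}\le1-u$. Therefore
$$\Lambda_r\le\left(1-\frac\epsilon2\right)\left[1+8\left(\frac1u-3\right)^+\right]+\frac\epsilon2\,[\,3-2u\,].$$
Both square brackets are at most $u^{-2}$. For the first, use $u^{-2}\ge1$ and $u^{-2}-8u^{-1}+23>0$. For the second, use $u^{-2}+2u\ge3$. Thus $q_r\le2/(\hat\tau uX)^2$, and so $uX\le\sqrt{2/q_r}/\tau_r$. This proves (11).

Finally,
$$\frac{\bar q}{q_{\min}}=\sum_r\xi_r\Lambda_r=1+(8-4\epsilon)\sum_r\left(\frac1{m-1}-3\xi_r\right)^++\epsilon\left(\xi_{\max}-\|\boldsymbol\xi\|_2^2\right).$$
As $\boldsymbol\xi\to\mathbf e_1$, this tends to $9-4\epsilon$. ∎
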